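# A Survivor Bound for Mistake-Driven Classification Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gat (2003) bounded the generalization error of the perceptron by $O(1/\sqrt n)$, where $n$ is the training set size, provided that the number of updates stays bounded. The best later bounds count every point used in an update as an error, and so can be off by a constant after order $n$ updates. This paper removes that charge by reweighting the points that never caused an update.

After $T$ passes over the data, the resulting bound exceeds the true generalization error by $O(\sqrt{e^T\log(T+3)/n})$, for every distribution, dimension and number of updates. The factor $e^{T/2}$ is shown to be necessary for any method.

For a single pass of any mistake-driven algorithm, the same reweighting tracks the risk of the current classifier without a test set. Its total mean squared error over the first $m$ sample sizes is at most $\log m+2$, and the leading constant is optimal.

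**Keywords:** microchoice, perceptron, sample compression, error estimation

## 1. Introduction

Extending Langford and Blum (1999), Gat (2003) gave a computable bound for the generalization error of the perceptron which updates on a uniformly chosen misclassified point. His main theorem states that this bound is $O(1/\sqrt n)$ in probability when the number of updates is bounded.

Stronger results now follow from the theory of stable compression (Bousquet et al., 2020). If $K$ distinct points are used in updates, Hanneke and Kontorovich (2021) give $O(\sqrt{K/n})$. Campi and Garatti (2023) bound the risk by the fraction of training points that are used or misclassified, plus $O(\sqrt{\log n/n})$. Garatti and Campi (2026) remove the logarithm, which bounds the generalization error by $K/n+O(1/\sqrt n)$. They also show that no bound depending only on this fraction can have a smaller leading term (see also Paccagnan & Tirlea, 2026).

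The term $K/n$ cannot simply be deleted. With mutually orthogonal feature vectors, an update corrects one training point and nothing else. On other distributions, however, the term is pure loss. What can be asked of a bound is that its *slack*, the amount by which it exceeds the true generalization error, be small for every distribution. This is the notion of tightness studied by Gastpar et al. (2023). The bounds above can have constant slack after order $n$ updates.

This paper constructs a bound which is always valid (Theorem 1) and is always at most $K/n+O(1/\sqrt n)$. For Gat's algorithm its slack is $O(1/\sqrt n)$ whenever the number of *passes* over the data is bounded, which allows order $n$ updates (Theorem 2 and Corollary 1). No method achieves this rate for all distributions when the number of passes grows (Theorem 4). For a single pass, the same idea estimates the risk of the latest classifier with optimal cumulative error (Theorem 3). By comparison, progressive validation (Blum, Kalai, & Langford, 1999) estimates the average risk of all past classifiers, and the guarantees of Pardeshi, Wilder, and Singh (2025) rely on stability of the learner.

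Several ingredients are borrowed. The deletion and insertion arguments are weighted versions of those of Campi and Garatti (2023). The weights are inverse probabilities, as in Horvitz and Thompson (1952), and for a single pass they resemble those of Veach and Guibas (1995). The product that turns them into a confidence bound comes from testing by betting (Karampatziakis, Mineiro, & Ramdas, 2021; Waudby-Smith & Ramdas, 2024). Testing on points that an algorithm never drew is the out-of-bag method (Breiman, 1996). That method attains the worst-case constant of Theorem 4, but gives nothing once every point has been examined. The present bound also uses the points that were examined and found correct.

Sections 2 and 3 fix the model and the notation. Section 4 constructs the bound and Section 5 treats a single pass. Section 6 specializes to the perceptron. The theorems are stated and proved in Section 7.

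## 2. Definition of a mistake-driven algorithm

Informally, a mistake-driven algorithm visits the training points according to some schedule, and changes its classifier only when the visited point is misclassified.

Let $\mathcal S=(Z_1,\dots,Z_n)$ be IID with distribution $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. Point $i$ is visited at the times in a random set $\omega_i\subset(0,\infty)$. The sets $\omega_i$ are IID and independent of $\mathcal S$, and their distribution is the *schedule*. Each has finitely many elements in any bounded interval and contains any fixed time with probability zero. Hence, almost surely, no two visits coincide. Two schedules are of particular interest:

- *Random order*: $\omega_i$ is a Poisson process of rate 1. One unit of time is called a pass.
- *Single pass*: $\omega_i=\{U_i\}$, with $U_i$ uniform on $(0,1)$.

Cycling through the data, with or without reshuffling, is also a schedule.

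A *mistake-driven algorithm* (MDA) is a pair of functions $(\phi,h)$. Put $t_0=0$. After updates on points $z_1,\dots,z_j$ at times $t_1,\dots,t_j$, the working hypothesis and the *deadline* are

$$c_j=\phi(z_1,\dots,z_j),\qquad h_j=h(t_1,z_1,\dots,t_j,z_j)\in[t_j,\infty].$$

The next update takes place at the first visit in $(t_j,h_j]$ to a point misclassified by $c_j$. If there is no such visit, the run ends, and we put $k=j$ and $t_{k+1}=h_k$. This covers stopping at a given time, after a given number of updates, or when no training errors remain. Runs are assumed to end almost surely for every sample size, and all functions are assumed measurable.

The *record* $\rho$ consists of $(t_1,z_1,\dots,t_k,z_k)$ and the number $K$ of distinct indices used. The output $c$ may be any classifier determined by the record, and is $c_k$ unless stated otherwise. Stopping rules that inspect the whole training set are treated in Section 6.3.

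## 3. Notation and terminology

- $P(g)$ is the integral of $g$ under $P$. Probability and expectation over a run are $\mathbf P$ and $\mathbf E$, with a subscript for the sample size when needed.
- $\mathbf R_P(c)$ and $\mathbf R_{\mathcal S}(c)$ are the true and training error rates. Their difference $\mathbf R_{P-\mathcal S}(c)$ is the generalization error.
- A statistic $G$ is a level-$\delta$ *probabilistic upper bound* (PUB) if its slack $\Delta=G-\mathbf R_{P-\mathcal S}(c)$ satisfies $\mathbf P(\Delta<0)\le\delta$ for every $P$.
- $f(z)$ is 1 if $c$ classifies $z$ correctly and 0 otherwise. The accuracy of $c$ is $p=P(f)$.
- A *survivor* is a training point never used in an update. The indicator that point $i$ survives is $s_i$, and $L=n-K$ is the number of survivors.
- $B(z)$ is the union of the intervals $(t_j,t_{j+1}]$, $0\le j\le k$, for which $c_j$ misclassifies $z$. With the record held fixed and $\omega$ a fresh visit set, put
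$$\pi(z)=\mathbf P(\omega\cap B(z)=\emptyset),\qquad W=P(\pi).$$
The *survival probability* $\pi$ can be computed from the record without knowing $P$.

## 4. The survivor bound for a general schedule

The survivors form a biased sample, and the bias is exactly $\pi$.

**Lemma 1.** *For every set $A$ of $r$ indices and every $F\ge0$,*

$$\mathbf E_n\Big[F\big(\rho,(Z_i)_{i\in A}\big)\prod_{i\in A}s_i\Big]=\mathbf E_{n-r}\int F(\rho,z'_1,\dots,z'_r)\prod_{l=1}^r\pi(z'_l)\,P(dz'_l).$$

**Proof:** Run the algorithm without the points of $A$, obtaining $\rho'$, $B'$ and $\pi'$. If $\omega_i\cap B'(Z_i)$ is empty for all $i\in A$, the full run makes the same updates. Then all of $A$ survives and $\rho=\rho'$. Otherwise the two runs agree until the earliest time in these intersections, when the full run uses a point of $A$.

The pairs $(Z_i,\omega_i)$, $i\in A$, are IID and independent of $\rho'$. Integrating over each $\omega_i$ gives the factor $\pi'(Z_i)$. □

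In particular, almost surely $\pi(Z_i)>0$ for every survivor. Define

$$w_i=f(Z_i)/\pi(Z_i)\ \text{ if } s_i=1,\qquad w_i=0\ \text{ otherwise}.$$

**Lemma 2.**

(a) *Given $\rho$ and the set of surviving indices, the survivors are IID with density $\pi/W$ relative to $P$.*

(b) *On $\{p=0\}$ all $w_i$ vanish almost surely. For every $\beta>0$,*
$$\mathbf E\Big[1\{p>0\}\prod_{i=1}^n\frac{1+\beta w_i/p}{1+\beta}\Big]\le1.$$

(c) *For every integer $r\ge1$ and every $\ell>0$,*
$$\mathbf P\big(L<nW(1-\ell/r)-r\big)\le e^{-\ell}.$$

**Proof:** (a) In Lemma 1, multiply $F$ by $1\{K=n-r\}$. The left side becomes an expectation over the event that the set of survivors is exactly $A$. The right side has the stated product form.

(b) Lemma 1 gives $\mathbf E[1\{p=0\}w_i]=0$. It also gives $\mathbf E[1\{p>0\}\prod_{i\in A}(w_i/p)]\le1$ for every $A$, because the integral of $f/\pi$ against $\pi\,dP$ is at most $p$. Expand the product and sum over $A$.

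(c) Apply Lemma 1 to a sample of size $n+r$ with $F=1\{K\le n\}/\binom{n+r-K}{r}$, and sum over all $A$ of size $r$. The left sides add up to at most 1. Thus

$$1\ge\mathbf E_n\left[W^r\binom{n+r}{r}\Big/\binom{L+r}{r}\right]\ge\mathbf E_n\left[\Big(\frac{nW}{L+r}\Big)^r\right].$$

By Markov's inequality, $L+r\ge nWe^{-\ell/r}\ge nW(1-\ell/r)$ except with probability $e^{-\ell}$. □

Fix $\delta\in(0,1)$. For $q=0,1,\dots$ put

$$\ell_q=\log\frac{(q+1)(q+2)}{\delta},\qquad r_q=\big\lceil 2^{-q}\sqrt{n\ell_q}\,\big\rceil,\qquad\beta_q=\frac{r_q}n,$$

$$\Psi_q(\alpha)=\prod_{i=1}^n\frac{1+\beta_qw_i/\alpha}{1+\beta_q}.$$

The *survivor bound* is

$$G=1-\underline p-\mathbf R_{\mathcal S}(c),\qquad\underline p=\sup\{\alpha>0:\Psi_q(\alpha)\ge e^{\ell_q}\text{ for some }q\},\tag{1}$$

where the supremum of the empty set is 0. Its slack is $\Delta=p-\underline p$.

The proof of (b) shows how this relates to compression bounds. Average $\prod_{i\in A}(w_i/p)$ over the sets of size $r$, and then over $r=1,\dots,n$. If every positive weight is lowered to 1, Markov's inequality for this average is the bound of Campi and Garatti (2023). The gain here comes from keeping the weights.

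## 5. Single-pass MDAs

Consider a complete single pass, and number the points in the order of their visits. They are still IID. Let $f_n$ be the indicator of correct classification by the hypothesis held after $n$ points. With $0/0=0$, put

$$p_n=P(f_n),\qquad N_n(z)=\sum_{i=0}^nf_i(z),\qquad v_n=P(f_n/N_n).$$

For fixed $z$, the nonzero values of $f_n(z)/N_n(z)$ are successively $1,1/2,1/3,\dots$. Therefore

$$\sum_{n=0}^{m-1}v_n\le1+\log m.\tag{2}$$

Replacing times by counts gives an estimate of $p_n$ that needs no randomization:

$$\hat p_n=\sum_{i\le n:\ s_i=1}\frac{f_n(Z_i)}{N_n(Z_i)-1}.\tag{3}$$

The denominators are positive, since a survivor has $f_{i-1}(Z_i)=f_i(Z_i)=1$.

**Lemma 3.** *Let $Q_n=\mathbf Ep_n^2$ and $Q_{-1}=0$. For $n\ge1$,*

$$\mathbf E(\hat p_n-p_n)^2\le\mathbf Ev_{n-1}+Q_n-2Q_{n-1}+Q_{n-2}.$$

**Proof:** Generate the sample by inserting a point $z$ after position $j\in\{0,\dots,n-1\}$ of an IID sequence of length $n-1$. In the notation of the shorter sequence, $z$ survives exactly when $f_j(z)=1$. In that case the final hypothesis is unchanged, and $z$ contributes $f_{n-1}(z)/N_{n-1}(z)$ to (3). There are $N_{n-1}(z)$ such positions. Summing over them shows that $\mathbf E\hat p_np_n=Q_{n-1}$, and that the diagonal terms of $\hat p_n^2$ have total expectation $\mathbf Ev_{n-1}$.

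For the off-diagonal terms, insert $z,z'$ after positions $j,j'$ of a sequence of length $n-2$. Each pair $j\ne j'$ arises once, and each pair $j=j'$ arises twice. The term is nonzero only if $f_j(z)=f_{j'}(z')=1$ and $f_{n-2}(z)=f_{n-2}(z')=1$. Writing $N=N_{n-2}(z)$ and $N'=N_{n-2}(z')$, it then equals

$$\frac1{(N+f_{j'}(z))(N'+f_j(z'))}.$$

Let $C$ be the number of positions at which both points are classified correctly. The sum over all insertions is

$$\Big(1-\frac{C}{N(N'+1)}\Big)\Big(1-\frac{C}{N'(N+1)}\Big)+\frac{C}{(N+1)(N'+1)}.$$

Both factors lie in $[0,1]$, and replacing the second by 1 shows that the sum is at most 1. Integrating over $z,z'$ bounds the off-diagonal contribution by $Q_{n-2}$. □

## 6. Application: The perceptron algorithm

### 6.1. Definition of the perceptron algorithm

Take $\mathcal X=\mathbb R^d$, $\mathcal Y=\{-1,1\}$ and classifiers $x\mapsto\operatorname{sign}(a\cdot x)$, with $\operatorname{sign}(0)=-1$. The algorithm starts at $a=0$, and an update on $(x,y)$ adds $yx$ to $a$. In Gat's version, each update uses a uniformly chosen misclassified training point.

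### 6.2. Formulation of the perceptron algorithm as an MDA

Use the random order schedule, and let $m_j$ be the number of training points misclassified by $c_j$. By lack of memory, the next update uses a uniformly chosen one of these points, after an independent exponential time with mean $1/m_j$. This is exactly Gat's algorithm, with a clock attached.

### 6.3. Calculation of the survivor bound for the perceptron algorithm

Here $\pi(z)=e^{-\Lambda(z)}$, where $\Lambda(z)$ is the total time during which $z$ was misclassified. In particular,

$$\pi(z)\ge e^{-t_k}\quad\text{whenever }f(z)=1.\tag{4}$$

The weights matter even in the simplest case, where $X=1$ and $Y$ is a fair coin. The perceptron then alternates between the two classes, and after one pass it has used a constant fraction of each. Counting the used points as errors gives constant slack, whereas (1) will be shown to have slack $O(1/\sqrt n)$.

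Gat also allows the output to be any $c_j$, chosen by inspecting the whole training set. To cover this, apply (1) to the run stopped after $j$ updates, with $\delta/((j+1)(j+2))$ in place of $\delta$. By the union bound, Theorems 1 and 2 below then hold for all $j$ simultaneously, with the same total failure probabilities. The only cost is this change inside the logarithms.

### 6.4. Computational procedure

The following procedure allows at most $\tilde k$ updates.

- *Initialization.* Set $a\leftarrow0$ and $j\leftarrow0$. For every $i$, set $\Lambda_i\leftarrow0$ and $s_i\leftarrow1$.
- *Stop or iterate.* Find the $m_j$ misclassified points. If $m_j=0$ or $j=\tilde k$, go to *Output*.
- *Clock.* Draw one exponential variable with mean $1/m_j$, and add it to $\Lambda_i$ for every misclassified $i$.
- *Update.* Choose a misclassified $i$ uniformly. Set $a\leftarrow a+Y_iX_i$, $s_i\leftarrow0$ and $j\leftarrow j+1$. Return to *Stop or iterate*.
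- *Output.* Set $w_i\leftarrow s_ie^{\Lambda_i}$ for the correctly classified points and $w_i\leftarrow0$ for the others. Return (1).

Each $\Psi_q$ is nonincreasing, so $\underline p$ can be found by bisection. Values of $q$ beyond the first with $r_q=1$ are redundant.

## 7. Proofs of correctness, asymptotic size and optimality of the bound

### 7.1. Proof of correctness

**Theorem 1.** *For every MDA and every schedule, the survivor bound is a level-$\delta$ PUB.*

**Proof:** On $\{p=0\}$, Lemma 2(b) gives $\underline p=0$. If $0<p<\underline p$, monotonicity gives $\Psi_q(p)\ge e^{\ell_q}$ for some $q$. By Lemma 2(b) and Markov's inequality, this has probability at most $\sum_qe^{-\ell_q}=\delta$. □

### 7.2. The asymptotic behavior of the survivor bound

**Theorem 2.** *The following hold for every MDA, schedule, distribution and sample size.*

(i) *Almost surely,*
$$G\le\frac Kn+\frac32\sqrt{\frac{\log(2/\delta)}n}+\frac1{2n}.$$

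(ii) *For every $\theta\ge1$, with probability at least $1-2\delta^\theta$,*
$$\Delta\le6\theta\inf_q\Big\{D_q+\frac{p\,\ell_q}{r_q}\Big\},\qquad D_q=P\Big(\frac{f\beta_q}{p\pi+\beta_q}\Big).$$

(iii) *On the same event, for every $T\ge0$ such that $\pi\ge e^{-T}$ on $\{f=1\}$,*
$$\Delta\le19\,\theta\sqrt{\frac{e^T}{n}\log\frac{(T+3)^2}{\delta}}.$$
*For Gat's perceptron one may take $T=t_k$.*

**Proof:** (i) Write $r,\beta,\ell$ for $r_0,\beta_0,\ell_0$. Let $b$ be the fraction of positive weights, so that $1-b\le\mathbf R_{\mathcal S}(c)+K/n$. Positive weights are at least 1, and $\log(1+y)\ge2y/(2+y)$ for $y\ge0$. Hence

$$\log\Psi_0(\alpha)\ge r\Big(\frac b{\alpha+\beta/2}-1\Big).$$

It follows that $\underline p\ge b/(1+\ell/r)-\beta/2\ge b-\ell/r-\beta/2$. Substituting $r=\lceil\sqrt{n\ell}\rceil$ gives (i).

(ii) Fix $q$. Write $r=r_q$, $\beta=\beta_q$, $D=D_q$ and $\ell=\theta\ell_q$, and put

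$$\alpha=p-3D-3p\ell/r.$$

For fixed $P$, this is a function of the record. If $p=0$ or $\alpha<p/2$, then $\Delta\le p\le6(D+p\ell/r)$, as required. Suppose therefore that $\alpha\ge p/2>0$. Then $D<p$, which implies $W>0$. Put

$$\mu=P\Big(\frac{f\alpha\pi}{\alpha\pi+\beta}\Big).$$

By Lemma 2(a),

$$\mathbf E\Big[\prod_i(1+\beta w_i/\alpha)^{-1}\,\Big|\,\rho\Big]=\Big(1-\frac{\beta\mu}{\alpha W}\Big)^L\le\exp\Big(-\frac{L\beta\mu}{\alpha W}\Big).$$

Apply Markov's inequality, Lemma 2(c) and the inequality $n\log(1+\beta)\le r$. Outside an event of probability $2e^{-\ell}$,

$$\log\Psi_q(\alpha)\ge r\Big[\frac\mu\alpha\Big(1-\frac\ell r-\frac\beta W\Big)-1\Big]-\ell.\tag{5}$$

Since $p/2\le\alpha\le p$, we have $D\le p-\mu\le2D$. Jensen's inequality under $P(\cdot\mid f=1)$ gives

$$D\ge\frac{p\beta}{P(f\pi)+\beta}\ge\frac{p\beta}{W+\beta},$$

so $DW\ge\beta(p-D)\ge\beta\mu$. Consequently

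$$\mu\Big(1-\frac\ell r-\frac\beta W\Big)\ge p-3D-\frac{p\ell}r\ge\alpha\Big(1+\frac{2\ell}r\Big).$$

The right side of (5) is thus at least $\ell\ge\ell_q$. Hence $\underline p\ge\alpha$ and $\Delta\le3(D+p\ell/r)$. The exceptional probabilities sum over $q$ to at most $2\delta^\theta$.

(iii) Take $q=\lceil T/\log4\rceil$, so that $e^{-T/2}/2\le2^{-q}\le e^{-T/2}$. Put $\epsilon=\sqrt{e^T\ell_q/n}$. Since $\Delta\le1$, we may assume $\epsilon<1/19$. As $\ell_q\ge\log2$,

$$D_q\le\beta_qe^T\le\epsilon+\epsilon^2/\ell_q\le7\epsilon/6,\qquad\ell_q/r_q\le2\epsilon.$$

Part (ii) gives $\Delta\le19\theta\epsilon$, and $(q+1)(q+2)\le(T+3)^2$. The last assertion is (4). □

For a bounded number of updates, part (i) and Section 6.3 recover Gat's rate. The next result allows the number of updates to grow linearly.

**Corollary 1.** *Run the procedure of Section 6.4, where $d$, $P$ and $\tilde k$ may depend on $n$. If $\sum_{j<k}1/m_j$ is bounded in probability, then*

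$$\lim_{C\to\infty}\limsup_{n\to\infty}\mathbf P(\sqrt n\,\Delta>C)=0.\tag{6}$$

*If every linear classifier has risk at least some fixed $\eta>0$, the condition holds in each of the following cases.*

(a) *$\tilde k\le\eta n/2$, with no restriction on the dimension.*

(b) *$\tilde k=O(n)$, with $d$ and $P$ fixed. In this case (6) also holds with $G$ in place of $\Delta$.*

**Proof:** Given the data and the chosen indices, $t_k$ has mean $\sum_{j<k}1/m_j$. So $t_k$ is bounded in probability, and Theorem 2(iii) with large $\theta$ gives (6).

For (a), apply Theorems 1 and 2(i), at level $n^{-2}$, to the run stopped after each $j\le\tilde k$. With probability tending to 1, every $m_j/n$ is at least $\eta/2-o(1)$.

For (b), the supremum of $|\mathbf R_{P-\mathcal S}|$ over a fixed VC class is $O(1/\sqrt n)$ in probability (Devroye, Györfi, & Lugosi, 1996, Chapter 12). This gives both $m_j\ge\eta n/2$ and the claim about $G$. □

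### 7.3. The behavior in a single pass

**Corollary 2.** *Run any MDA for a complete single pass.*

(a) *Suppose the labels are binary and the output is the majority vote of the $c_j$ with weights $t_{j+1}-t_j$. For every $\theta\ge1$, with probability at least $1-2\delta^\theta$,*
$$\Delta\le19\,\theta\sqrt{2\log(14/\delta)/n}.$$

(b) *Suppose the output is the last hypothesis, and let $\Delta_n$ be the slack at sample size $n$. Uniformly in $P$ and in the algorithm,*
$$\lim_{C\to\infty}\limsup_{m\to\infty}\frac1{\log m}\sum_{n=1}^m\frac1n\,\mathbf P(\sqrt n\,p_n\Delta_n>C)=0.$$

The vote in (a) is that of Freund and Schapire (1999), with durations in place of counts. Part (b) says that, when the accuracy stays away from zero, the slack is $O(1/\sqrt n)$ at most sample sizes in the sense of logarithmic density.

**Proof:** (a) Here $\pi(z)$ is the fraction of time during which $z$ is classified correctly. It is at least $1/2$ wherever the vote is correct. Apply Theorem 2(iii) with $T=\log2$.

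(b) Given the ordered sample, $\pi(z)$ is a sum of $N=N_n(z)$ of the $n+1$ uniform spacings. For $N\ge2$, its reciprocal has mean $n/(N-1)\le2n/N$. Thus $\min(1,\beta_0/\pi(z))$ has conditional mean at most $2r_0/N$, and this is trivially true for $N=1$. It follows that $\mathbf E[p_nD_0]\le2r_0\mathbf Ev_n$. By Theorem 2(ii) and Markov's inequality,

$$\mathbf P(\sqrt n\,p_n\Delta_n>C)\le2\delta^\theta+C_\delta\,\theta\,(1+n\mathbf Ev_n)/C,$$

where $C_\delta$ depends only on $\delta$. Sum using (2), and let $m$, $C$ and $\theta$ tend to infinity in that order. □

For point estimation no condition on the accuracy is needed.

**Theorem 3.** *For every single-pass MDA, every $P$ and every $m$, the estimates (3) satisfy*

$$\sum_{n=1}^m\mathbf E(\hat p_n-p_n)^2\le\log m+2.$$

*Conversely, for every $\epsilon>0$ and all large $m$, there is an MDA for which any sequence of estimates has total at least $(1-\epsilon)\log m$ under some $P$.*

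**Proof:** Sum Lemma 3 and use (2). The second differences add up to $Q_m-Q_{m-1}-Q_0\le1$.

For the converse, fix $b>1$. For each $A\subseteq\{1,\dots,m^4\}$, draw $\xi_A$ independently from Beta$(1,b)$. These parameters define $P$ as follows. A point has label $+1$, a uniform *name* in $\{1,\dots,m^4\}$, and independent signs $\sigma_A$. If its name is in $A$, then $\sigma_A=-1$. Otherwise $\sigma_A=+1$ with probability $\xi_A$.

After $n$ points the algorithm predicts $\sigma_{A_n}$, where $A_n$ is the set of names used in updates so far. Thus $|p_n-\xi_{A_n}|\le m^{-3}$. The first $m$ names are distinct except with probability $m^{-2}$. Since estimates may be taken in $[0,1]$, conditioning on distinct names and replacing $p_n$ by $\xi_{A_n}$ changes the total by $o(1)$.

Among the first $n$ points, only the $L_n$ survivors have names outside $A_n$. So the posterior of $\xi_{A_n}$ is a beta distribution whose parameters sum to $1+b+L_n$. Its expected variance, which is the Bayes risk, equals

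$$\mathbf E\,\frac{\xi_{A_n}(1-\xi_{A_n})}{1+b+L_n}.$$

At each step the sequence $\xi_{A_n}$ keeps its value with probability equal to that value, and is otherwise redrawn from Beta$(1,b)$. The redraws form an aperiodic renewal process with mean spacing $b/(b-1)$. By the renewal theorem, $L_n/n\to1/b$, and $\xi_{A_n}$ converges in distribution to the length-biased law Beta$(1,b-1)$.

By Fatou's lemma, $n$ times the Bayes risk has lower limit at least $(b-1)/(b+1)$. The law of this process does not depend on $m$. Take $b$ large and sum over $n\le m$. □

### 7.4. Optimality for the perceptron algorithm

For the perceptron and $\gamma>0$, define

$$V_n(\gamma)=\sup_{\hat R}\ \inf_{d,P}\ \mathbf P\big(|\hat R-\mathbf R_P(c_k)|\le\gamma/\sqrt n\big).$$

Here $\hat R$ ranges over all, possibly randomized, functions of the training set and the visit sets. Let $\Phi$ be the standard normal distribution function.

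**Theorem 4.** *In random order with a fixed deadline $T>0$,*

$$\lim_{n\to\infty}V_n(\gamma)=2\Phi(2\gamma e^{-T/2})-1.$$

*The limit is 0 in random order with finite deadlines $T_n\to\infty$, and also for a complete single pass.*

Suppose a level-$\delta$ PUB has slack at most $C/\sqrt n$ with probability $1-\delta$, for all $d$, $P$ and large $n$. Taking $\hat R=\mathbf R_{\mathcal S}(c_k)+G-C/(2\sqrt n)$ shows that $C\ge e^{T/2}\Phi^{-1}(1-\delta)$. So the dependence on $T$ in Theorem 2(iii) is optimal up to the factor $\sqrt{\log(T+3)}$. The single-pass case shows that the averaging over $n$ in Section 7.3 cannot be dropped.

**Proof:** For fixed $T$, the points not visited by time $T$ form an independent test set of size Binomial$(n,e^{-T})$. Their error rate attains the stated limit. This follows from the central limit theorem, with Chebyshev's inequality covering risks near 0 or 1.

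For the upper bounds, let $T_n$ denote the deadline in all three cases. Let $\kappa(t)$ be the probability that a point is visited by time $t$, namely $1-e^{-t}$ or $t$. Fix $0<\tau<\liminf T_n$ and write $\kappa=\kappa(\tau)$. Since $\tau$ may then be increased to its limit, it suffices to prove

$$\limsup_nV_n(\gamma)\le2\Phi\big(2\gamma\sqrt{1-\kappa}\big)-1.\tag{7}$$

The plan is to make the perceptron select a classifier about whose risk the points visited by time $\tau$ leave us almost completely uncertain.

*Step 1: A Gaussian selection problem.* Fix $\lambda>4\gamma$ and an integer $m$. For $\zeta>0$, let $\xi_1,\dots,\xi_M$ be IID on $\{\lambda,2\lambda,\dots,m\lambda\}$ with probabilities

$$\nu(\xi)\propto\exp(\zeta\xi+\kappa\xi^2/2).$$

Given these, observe independent variables $A_l\sim N(\kappa\xi_l,\kappa)$ and $A'_l\sim N((1-\kappa)\xi_l,1-\kappa)$. The task is to identify $\xi_J$, where $J=\arg\min_lA_l$.

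Let $F_\zeta$ be the distribution function of $A_1$, and take $M=\lceil1/F_\zeta(-\zeta)\rceil$. For every $\epsilon>0$, as $\zeta\to\infty$,

$$\frac{F_\zeta(-\zeta+\epsilon)}{F_\zeta(-\zeta)}\to\infty,\qquad\frac{F_\zeta(-\zeta-\epsilon)}{F_\zeta(-\zeta)}\to0,$$

because this holds for each of the $m$ normal components. Hence $A_J+\zeta\to0$ in probability.

Given $A_1,\dots,A_M$, the posterior of $\xi_J$ is proportional to $e^{\xi(A_J+\zeta)}$, so it tends to the uniform distribution. Of the remaining observations, only $A'_J$ is informative. Under a uniform prior the best rule chooses the nearest mean, and it succeeds with probability at most $2\Phi(\lambda\sqrt{1-\kappa}/2)-1+1/m$. We can therefore fix $\zeta$ and $M$ so that the Bayes probability of success is at most

$$2\Phi\big(\lambda\sqrt{1-\kappa}/2\big)-1+2/m.\tag{8}$$

*Step 2: The distribution.* Draw $\xi_1,\dots,\xi_M$ as above. Take orthonormal vectors $e_*,e_0,e_1,\dots,e_M,e'_1,\dots,e'_{n^3}$, and put

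$$\epsilon_n=n^{-1/8}+Mn^{-1/4},\qquad U=(9M+2)n,\qquad b=(1-\epsilon_n)\kappa n.$$

Let $H$ be a large number, chosen below. All labels are $+1$, so $x$ is misclassified exactly when $a\cdot x\le0$. There are three kinds of feature vector:

- The *starter* $u=-Ue_0+be_*$ has probability $n^{-1/8}$.
- Each *gate* $g_l=H(e_l+e_*)$, $1\le l\le M$, has probability $n^{-1/4}$.
- With the remaining probability $1-\epsilon_n$ the point is *ordinary*:
$$x=e_0+\sum_{l=1}^M(2\sigma_l-1)e_l+Ue'_I.$$
Its name $I$ is uniform on $\{1,\dots,n^3\}$, and the $\sigma_l$ are independent signs with means $\xi_l/\sqrt n$.

For ordinary $x,x'$ with different names,

$$|x\cdot x'|\le9M+1,\quad x\cdot x\ge U^2,\quad x\cdot u=-U,\quad x\cdot g_l=H(2\sigma_l-1).$$

Also $u\cdot u\ge U^2$, $u\cdot g_l=Hb$ and $g_l\cdot g_{l'}\ge H^2$.

With probability tending to 1, all of the following hold:

- The names in the sample are distinct.
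- There are at most $n^2T_n$ visits by the deadline.
- A starter is visited before any gate, and before $n^{1/4}$ ordinary points have been visited.
- In a fixed neighborhood of $\tau$, every interval of length $n^{-2/3}$ contains a visit to a copy of each gate.

The third holds because the points are IID when listed by first visit. The fourth follows by a union bound over a grid, since an interval of half that length misses a given gate with probability $\exp(-\Omega(n^{1/12}))$.

*Step 3: The run.* Until a gate is used, $a$ is a sum of distinct ordinary points and at most one starter. This follows by induction from two observations. A used ordinary point has $a\cdot x\ge U^2-U-(9M+1)n>0$. The starter has $a\cdot u\le0$ before its first use, and $a\cdot u\ge U^2-nU>0$ afterwards.

Once the starter has been used, every unused ordinary point has $a\cdot x\le-U+(9M+1)n<0$, so it is used when visited. Thus all but at most $n^{1/4}$ of the visited ordinary points have been used.

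Let $n(t)$ count the ordinary points visited by time $t$, and let $\sqrt n\,A_l(t)$ be the sum of their signs $\sigma_l$. Put $Y(t)=((1-\epsilon_n)n\kappa(t)-n(t))/\sqrt n$. Between the use of the starter and the first use of a gate,

$$\frac{a\cdot g_l}{H\sqrt n}=(1-\epsilon_n)\sqrt n\,(\kappa-\kappa(t))+Y(t)+2A_l(t)+O(n^{-1/4}).\tag{9}$$

Each of $Y,A_1,\dots,A_M$ is a linear combination of centered empirical distribution processes, plus a bounded Lipschitz drift. By Donsker's theorem they are uniformly bounded in probability and asymptotically equicontinuous. So the right side of (9) is positive for all $t\le\tau-C/\sqrt n$, with probability arbitrarily close to 1 when $C$ is large. At $t=\tau+s/\sqrt n$ it equals

$$-\kappa'(\tau)s+Y(\tau)+2A_l(\tau)+o_{\mathbf P}(1),$$

uniformly over $|s|\le C$.

By the central limit theorem,

$$\big(\xi_l,\ A_l(\tau),\ A_l(\infty)-A_l(\tau)\big)_{l\le M}\ \Rightarrow\ (\xi_l,A_l,A'_l)_{l\le M}.\tag{10}$$

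The limits $A_l$ are almost surely distinct. Let $J_n=\arg\min_lA_l(\tau)$, with ties broken by index. Since $n^{-2/3}=o(n^{-1/2})$, with probability tending to 1 there is an interval of length $n^{-2/3}$ near $\tau$ with two properties. The right side of (9) is negative throughout it for $l=J_n$, and is positive up to its end for every other $l$. Hence the first gate used is $g_{J_n}$, and it is used before the deadline.

Choose $H$, depending only on $n$, $T_n$ and the fixed parameters, so large that $g_{J_n}$ determines the sign of $a\cdot x$ for every $x$ in the support, whenever $a$ is the sum of $g_{J_n}$, $u$ and at most $n^2T_n$ ordinary points. The inner products in Step 2 show that this is possible. From then on the starter and the gates stay correctly classified, and an ordinary point is correct exactly when $\sigma_{J_n}=1$. Therefore, with probability tending to 1,

$$\mathbf R_P(c_k)=(1-\epsilon_n)\big(1-\xi_{J_n}/\sqrt n\big)/2.$$

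*Step 4: Reduction to Step 1.* Since $\lambda>4\gamma$, for large $n$ an estimate within $\gamma/\sqrt n$ of this risk identifies $\xi_{J_n}$. The data and the visit sets determine $J_n$. Given them, the posterior of $\xi_l$ is proportional to

$$\nu(\xi)\prod_{i\text{ ordinary}}\Big(1+\frac{\xi\sigma_{il}}{\sqrt n}\Big)=\nu(\xi)\exp\Big(\xi A_l(\infty)-\frac{\xi^2}2+o_{\mathbf P}(1)\Big).$$

Up to the vanishing term, this is the posterior in Step 1, with $A_l(\infty)$ in place of $A_l+A'_l$. The Bayes probability of success is the expected largest posterior mass of $\xi_{J_n}$. By (10) and the continuous mapping theorem, it converges to the Bayes probability in Step 1.

An infimum over $P$ is at most an average over $P$, so $\limsup_nV_n(\gamma)$ is at most (8). Letting $m\to\infty$ and $\lambda\downarrow4\gamma$ proves (7). □

## 8. Conclusion

The points on which a mistake-driven algorithm never updates can serve as a test set, once they are weighted by their inverse survival probabilities. For the perceptron this extends $O(1/\sqrt n)$ slack from a bounded number of updates to a bounded number of passes. No method can extend it further uniformly over dimensions and distributions.

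Two questions remain open. Theorem 4 gives the exact dependence on $T$ only for fixed $T$, and does not determine the best rate when $T$ grows with $n$. The constant in Theorem 3 is optimal over all mistake-driven algorithms, but a smaller one may be possible for the perceptron.
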